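# Radon Inversion from the Shearlet Directions: Equal Slopes Are Better than Equal Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shearlets are oriented along equally spaced slopes, and curvelets along equally spaced angles. For complete Radon data the two systems have the same known estimation rate. We show that the two sets of directions are not equivalent when they are the only views available. Our images consist of an $H^2$ background and a $C^2$ function cut off along a $C^2$ edge, which satisfies a rolling disc condition of fixed small radius. From $n$ views at noise level $\epsilon$, the minimax mean square error is of order $\epsilon^{4/5}+n^{-2}$ for equally spaced angles and $\epsilon^{4/5}+n^{-5/2}$ for the shearlet directions, up to logarithmic factors in the first term. No fixed set of $n$ views improves on the latter order. Among views distributed according to a positive $C^3$ density, only equally spaced angles and their linear images fail to attain it. The separation persists for $C^2$ backgrounds, where we do not claim that $5/2$ is the best exponent. The upper bounds use a minimum distance estimator, for which we give no fast algorithm.

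## 1 Introduction

A tomographic scanner measures integrals of an unknown density along lines. Write $e_\theta=(\cos\theta,\sin\theta)$. The view of $f$ in the direction $\theta$ is
$$R_\theta f(t)=\int_{x\cdot e_\theta=t}f ,$$
and the collection of all views is the Radon transform $Rf$. A scanner acquires only a finite set $\Theta\subset[0,\pi)$ of views, say $n$ of them. We model its output by
$$dY_\theta(t)=R_\theta f(t)\,dt+\epsilon\sqrt n\,dW_\theta(t),\qquad \theta\in\Theta, \tag{1}$$
with independent Wiener processes $W_\theta$. The factor $\sqrt n$ keeps the total dose fixed. For a class $\mathcal F$ of images, the minimax error is
$$\mathcal M(\epsilon,\Theta,\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}E\|\tilde f-f\|_2^2 .$$

When all views are available, images with $C^2$ edges can be estimated at the rate $\epsilon^{4/5}$, up to lower order factors. Candès and Donoho [2] obtained this with curvelets and showed that the exponent is optimal. Colonna, Easley, Guo and Labate [3] obtained the bound $O(\log(\epsilon^{-1})\epsilon^{4/5})$ with shearlets. The latter construction replaces rotations by shears acting on two frequency cones, and the advantages claimed for it in [3] concern simplicity and numerical performance. We ask whether this change of geometry can affect a rate of convergence: *if an object is viewed only along the orientations of the system, are shears better than rotations?*

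They are. On the class $\mathcal F(r)$ of Section 2 ($H^2$ background, $C^2$ contrast, $C^2$ edge with small fixed rolling radius $r$), we prove that
$$\mathcal M\approx\epsilon^{4/5}+n^{-2}\ \ \text{(equal angles)},\qquad \mathcal M\approx\epsilon^{4/5}+n^{-5/2}\ \ \text{(shearlet directions)}, \tag{2}$$
where $\approx$ allows logarithmic factors in the noise term only. An error $O(\epsilon^{4/5})$ therefore requires at least of order $\epsilon^{-2/5}$ equally spaced views, but it is reached with $O(\epsilon^{-8/25})$ shearlet views. No fixed set of views reaches it with a smaller order.

### 1.1 Historical Perspective and Motivation

Classical sampling theory says that $n$ views resolve frequencies up to order $n$ [12]. For an image with edges, recovering these frequencies leaves a squared error of order $n^{-1}$. The aliasing produced by edges is analyzed in [13]. Compressed sensing bounds for random views are given in [1]; for cartoon-like images and sufficiently small deterministic noise they yield a squared error $n^{-1/2}$, up to logarithms. Equally sloped views are used in linogram methods [5] and in equally sloped tomography [11], because they fit the Cartesian grid. We know of no earlier theorem giving them a better estimation rate.

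The closest results come from geometric tomography. Gardner and McMullen [7] proved that a set of views determines all convex bodies unless its X-ray directions are edge directions of an affinely regular polygon. Gardner and Gritzmann [6] showed that any seven rational directions suffice. Two convex bodies with $n$ equal views differ by an area $O(n^{-2})$, and regular polygons are extremal [4]. These results concern homogeneous convex bodies, whose boundary meets a typical line in at most two points. Our edges may cross a line many times, and the unknown background destroys uniqueness for every finite set of views.

The reason for (2) is as follows. Low frequencies locate an edge of unit contrast to within $n^{-2}$. A ripple of that size can remain invisible only if, on every measured line, it is cancelled at another crossing of the edge. For large $n$, this forces a relation between the tangents at the two crossings, which we call resonance. For equal angles, every chord of a circle is resonant. For the shearlet directions, each cone imposes its own relation. On a diagonal, where the cones meet, the two relations generate an infinite chain of crossings, which does not fit on a bounded edge.

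Several ingredients are borrowed. The lower bound for equal angles is a smooth version of the regular polygon example [4,7], and the lower bound for noise follows the hypercube argument of [2]. We use Hörmander's method for oscillatory integrals [8], and a power sum argument familiar from converses of Abel's theorem [15]. Chains of cancelling points on a curve also occur in the study of Heisenberg uniqueness pairs [9].

### 1.2 Paper Organization

Section 2 defines the views and the images. Section 3 proves a stability theorem for densities carried by an edge. Section 4 derives the estimation rates, and Section 5 constructs the examples behind the lower bounds. The reduction from images to edge densities is proved in the Appendix.

## 2 Shearlet Directions and Images with Edges

We use $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. The notation $A\lesssim B$ means $A\le CB$, with $C$ independent of the images, of $n$ and $\epsilon$, and of the frequency cutoff $N$ used below. Put $[F,G]=n^{-1}\sum_{\theta\in\Theta}\int F_\theta G_\theta\,dt$. In model (1), $[Y,U]$ is Gaussian with mean $[Rf,U]$ and variance $\epsilon^2[U,U]$.

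A *view density* is a positive, continuous, $\pi$-periodic function $m$ with $\int_0^\pi m=1$. It defines the $n$ views
$$\Theta_n(m)=\Big\{\theta\in[0,\pi):\ n\int_0^\theta m\in\mathbb Z\Big\}.$$
Equal angles correspond to $m=1/\pi$. The shearlet directions correspond to
$$m_{\rm sh}(\theta)=\frac1{4\max(\cos^2\theta,\sin^2\theta)} .$$
Indeed, for $n=2^{j+2}$ this gives the directions $(1,\ell2^{-j})$ and $(\ell2^{-j},1)$, $|\ell|\le2^j$, which are the orientations at scale $j$ in [3].

We call $m$ *elliptic* if $1/m$ is a linear combination of $1,\cos2\theta,\sin2\theta$. These densities describe the linear images of equally spaced directions. We call $m$ *admissible* if either $m=m_{\rm sh}$, or $m$ is $C^3$ and not elliptic.

In the horizontal cone we use the slope $p=\tan\theta\in[-1,1]$ and set
$$L_{p,t}=\{x:x_1+px_2=t\},\qquad X_pf(t)=\int f(t-py,y)\,dy=\cos\theta\,R_\theta f(t\cos\theta).$$
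In the vertical cone we exchange $x_1$ and $x_2$. Formulas will be written for the horizontal cone. If $m$ is admissible, the measured slopes inside either cone form a set
$$P_n=\{p\in(-1,1):n\psi(p)\in\mathbb Z\},\qquad \psi\in C^4[-1,1],\quad\psi'>0 .$$
Here $1/\psi'=(1+p^2)/m(\theta)$. In particular $\psi'=1/4$ for $m_{\rm sh}$. Put
$$\langle F,G\rangle_n=\frac1n\sum_{p\in P_n}\int F(p,t)G(p,t)\,dt,$$
with norm $\|\cdot\|_n$. Rescaling $t$ gives a Gaussian statistic, denoted by $\langle Y,U\rangle_n$, with mean $\langle Xf,U\rangle_n$ and variance at most $\epsilon^2\|U\|_n^2$.

Let $Q=[0,1]^2$. Let $\mathcal B(r)$ consist of the nonempty closed sets $B\subset Q$ with $C^2$ boundary $\Gamma$ such that each boundary point is touched by an open disc of radius $r$ inside $B$ and by one outside $B$. Define
$$\mathcal F(r)=\{f_0+f_1\chi_B:\ B\in\mathcal B(r),\ \operatorname{supp}f_i\subset Q,\ \|f_0\|_{H^2}\le1,\ \|f_1\|_{C^2}\le1\}.$$
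Both norms are sums over the derivatives of order at most two. Let $\mathcal E(r)\subset\mathcal F(r)$ be the subclass with $\|f_0\|_{C^2}\le1$. For suitable $r=r(A,\rho_1)$, it contains those members of the class $\mathcal E^2(A)$ of [2,3] whose radius function is at least $\rho_1>0$. Radius functions approaching zero are not covered.

Write $\tau,\nu,\sigma$ for the unit tangent, outer normal and arclength of $\Gamma$. The disc condition gives
$$|\nu(x)\cdot(x'-x)|\le\frac{|x'-x|^2}{2r},\qquad x,x'\in\Gamma. \tag{3}$$
We use its standard consequences, all uniform over $\mathcal B(r)$. The curvature is at most $1/r$, and within distance $r/2$ of any of its points $\Gamma$ is a single graph over the tangent. The normal is Lipschitz, the number of components is bounded, and the length of $\Gamma$ in a disc of radius $\rho$ is $O(\rho)$. The signed distance to $\Gamma$ is $C^2$, with bounded Hessian, within distance $r/2$ of $\Gamma$.

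Finally, fix real even Schwartz functions $\Phi$ on $\mathbb R^2$ and $\phi$ on $\mathbb R$, with transforms taking values in $[0,1]$. We require $\hat\Phi=1$ for $|\xi|\le1$ and $\hat\Phi=0$ for $|\xi|\ge2$. We require $\hat\phi=1$ on $[-\frac18,\frac18]$ and $\hat\phi=0$ outside $[-\frac14,\frac14]$. Set $\Phi_N=N^2\Phi(N\cdot)$ and $\phi_N=N\phi(N\cdot)$.

## 3 Radon Transform of a Density on an Edge

Throughout this section $m$ is admissible. We consider two edges $\Gamma,\tilde\Gamma$, bounding sets in $\mathcal B(r)$, because we shall later compare two images.

### 3.1 Windows and Resonance

At a point where $L_{p,t}$ meets an edge, put
$$T=\tau_1+p\tau_2,\qquad q=\tau_2/T .$$
The crossing is transversal when $T\ne0$.

**Definition 3.1.** A *$\kappa$-window* is a closed square $W\subset(-1,1)\times(-3,3)$ in the $(p,t)$ plane of one cone, with the following properties. Its sides are parallel to the axes, its vertices have rational coordinates with denominators at most $1/\kappa$, and $|T|\ge\kappa$ wherever a line of $W$ meets $\Gamma$ or $\tilde\Gamma$.

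For each $\kappa$ only finitely many squares can occur. To every square we attach a fixed smooth cutoff $0\le\zeta\le1$. It equals one on the concentric square one eighth as wide, and is supported in the concentric square one quarter as wide.

On a window, the crossings of $\Gamma$ are $x_a(p,t)=(t-py_a,y_a)$, with $y_1<y_2<\cdots$. By the implicit function theorem and (3), the $y_a$ are bounded in $C^2$, uniformly separated, and bounded in number. The bounds depend only on $r$ and $\kappa$. Moreover,
$$\partial_ty_a=q(x_a),\qquad \partial_py_a=-y_a\,\partial_ty_a . \tag{4}$$
For a real function $h\in L^2(\Gamma)$, the localized transform of the measure $h\sigma$ is
$$H=\zeta X(h\sigma)=\sum_aH_a,\qquad H_a=\zeta\,\frac{h(x_a)}{|T(x_a)|}. \tag{5}$$

Let $\gamma$ parametrize $\Gamma$ by arclength. Let $p(s,s')$ be the parameter of the line through $\gamma(s)$ and $\gamma(s')$, and put $\Delta=\gamma_2(s)-\gamma_2(s')$. Write $T',q'$ for the values at the second point. Differentiation gives
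$$p_s=-T/\Delta,\qquad p_{s'}=T'/\Delta,\qquad p_{ss'}=-TT'(q+q')/\Delta^2 .$$
The phase $\Lambda(s,s')=\psi(p(s,s'))$ therefore satisfies
$$\Lambda_{ss'}=-\frac{\psi'TT'}{\Delta^2}\big(q+q'-\lambda(p)\big),\qquad\lambda=-\psi''/\psi' . \tag{6}$$
Two distinct transversal crossings of a line are *resonant* if $q+q'=\lambda(p)$. Away from resonance, the sum over views may be replaced by an integral.

**Lemma 3.2.** *Let $W$ be a $\kappa$-window and $a\ne b$. Suppose that $|p|<1$, $|\Delta|\ge\kappa$ and $|\Lambda_{ss'}|\ge\kappa$ on the product of the arcs $x_a(W)$ and $x_b(W)$. If $h\in C^1(\Gamma)$, $\|h\|_2=1$ and $\|h'\|_2\le n^{3/2}$, then for $n\ge2$*
$$\Big|\langle H_a,H_b\rangle_n-\iint H_aH_b\,\psi'\,dp\,dt\Big|\lesssim n^{-1/8}\sqrt{\log n}.$$

**Proof.** Put $F(u)=\int (H_aH_b)(\psi^{-1}(u),t)\,dt$, extended by zero. Then $\langle H_a,H_b\rangle_n=n^{-1}\sum_{i\in\mathbb Z}F(i/n)$. The function $F$ has bounded support and, by Cauchy–Schwarz, Lipschitz constant $O(n^{3/2})$. Replacing it by $F*\phi_{n^{7/4}}$ changes the normalized sum by $O(n^{-1/4})$. By Poisson summation, the expression to be estimated is at most
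$$Cn^{-1/4}+\sum_{0<|j|\le n^{3/4}}|\hat F(2\pi jn)| . \tag{7}$$

Since $dp\,dt=|TT'/\Delta|\,ds\,ds'$, we have
$$\hat F(\xi)=\iint e^{-i\xi\Lambda(s,s')}k(s,s')h(s)h(s')\,ds\,ds',\qquad k=\zeta^2\psi'/|\Delta| . \tag{8}$$
The amplitude $k$ is compactly supported in the product of the arcs and is bounded in $C^1$. Let $\mathcal T$ be the operator with kernel $e^{-i\xi\Lambda}k$. The kernel of $\mathcal T^*\mathcal T$ is
$$\int e^{i\xi g(s)}k(s,s')k(s,s'')\,ds,\qquad g(s)=\Lambda(s,s')-\Lambda(s,s'').$$
We have $|g'|\ge\kappa|s'-s''|$. Also $|g''|\lesssim|s'-s''|$, because $\Lambda_{sss'}$ involves at most two derivatives of $\gamma$. One integration by parts bounds this kernel by $C(1+|\xi||s'-s''|)^{-1}$. Schur's test gives $|\hat F(\xi)|^2\lesssim|\xi|^{-1}\log|\xi|$ for $|\xi|\ge2$. Substitution in (7) finishes the proof. □

The next lemma is the place where equal angles are excluded. A line with $|p|<1$, in either cone, is called *regular* if it is transversal to both $\Gamma$ and $\tilde\Gamma$ at every intersection.

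**Lemma 3.3.** *Let $\Gamma,\tilde\Gamma$ be compact embedded $C^1$ curves without boundary, and let $\Gamma$ satisfy (3). There is no nonempty closed set $\Sigma\subset\Gamma$ such that, for every $x\in\Sigma$, every regular line through $x$ contains a point of $\Sigma$ resonant with $x$.*

**Proof.** Suppose that $\Sigma$ exists. Sard's theorem in one variable, applied to radial projection from $x$, shows that almost every line through $x$ is regular.

The assumed property extends to every line with $|p|\le1$ that is transversal to $\Gamma$ at $x\in\Sigma$. To see this, approximate the line by regular lines through $x$ in the same cone. The resonant points stay away from $x$ by (3), and their values $q'=\lambda-q$ stay bounded. Any limit point is therefore a transversal crossing in $\Sigma$ resonant with $x$.

*(I) The shearlet directions.* Here $\lambda=0$ in both cones. Take $x\in\Sigma$ and a diagonal line through $x$, with $p=\pm1$, which is transversal at $x$. This line belongs to both cones. The two definitions of $q$ are
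$$q^{(0)}=\frac{\tau_2}{\tau_1+p\tau_2},\qquad q^{(1)}=\frac{\tau_1}{\tau_2+p\tau_1}=p-q^{(0)} .$$
Consider the set of values of $q^{(0)}$ at the transversal crossings of this line that lie in $\Sigma$. The horizontal cone makes it invariant under $q\mapsto-q$. The vertical cone makes it invariant under $q\mapsto2p-q$. Hence there are distinct crossings $z_j$, $j\ge1$, with $q^{(0)}(z_j)=q^{(0)}(x)+2j$.

Since $\tau=T\,(1-pq,q)$, we have $|T(z_j)|\ge c/j$. By (3), $z_j$ is at distance at least $c'/j$ from every other crossing. A bounded segment thus contains disjoint intervals of lengths $c'/j$, which is impossible.

*(II) A non-elliptic $C^3$ density.* The continuous function $(1/m)'''+4(1/m)'$ is not identically zero. So in one cone there is an open interval $I$ of slopes such that $1/\psi'$ is not a polynomial of degree at most two on any subinterval of $I$.

We first show that $\Sigma$ contains an arc. Rotate a regular line slightly about a point $x=x_a\in\Sigma$. The finitely many closed sets of slopes on which $x_b\in\Sigma$, $b\neq a$, cover an interval. One of them has interior, and the corresponding crossing sweeps out an arc in $\Sigma$.

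Take a regular line with slope in $I$ through an interior point of this arc, and now let $x_a$ be that crossing. A neighborhood of the line is covered by the closed sets on which $x_a$ and $x_b$ are resonant. For some $b$, therefore, $\partial_t(y_a+y_b)=\lambda(p)$ on an open rectangle.

Put $S_j=y_a^j+y_b^j$. These functions are $C^1$, and (4) gives
$$\partial_tS_2=-2\,\partial_pS_1,\qquad\partial_tS_3=-\tfrac32\,\partial_pS_2 .$$
It follows successively that $S_1,S_2,S_3$ are polynomials in $t$ of degrees at most $1,2,3$, with $C^1$ coefficients. The coefficients of $t,t^2,t^3$, respectively, are $\lambda,-\lambda',\lambda''/2$. Comparing cubic terms in $2S_3=3S_1S_2-S_1^3$ yields
$$\lambda''+3\lambda\lambda'+\lambda^3=0 .$$
For $w=1/\psi'$ we have $\lambda=w'/w$, so the left side equals $w'''/w$. This contradicts the choice of $I$. □

### 3.2 Stability

**Theorem 3.4.** *Let $m$ be admissible. There is $\kappa=\kappa(m,r)>0$ with the following property. If $n\ge1/\kappa$, the curves $\Gamma,\tilde\Gamma$ bound sets in $\mathcal B(r)$, and $0\ne h\in C^1(\Gamma)$ satisfies $\|h'\|_2\le n^{3/2}\|h\|_2$, then on some $\kappa$-window*
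$$\|\zeta X(h\sigma)\|_n\ge\kappa\|h\|_2 .$$

**Proof.** Otherwise there are counterexamples $n_k,\Gamma_k,\tilde\Gamma_k,h_k$ for $\kappa=1/k$, with $\|h_k\|_2=1$. Parametrize the components of the curves at constant speed. Along a subsequence, the curves converge in $C^1$ to embedded curves $\Gamma,\tilde\Gamma$ satisfying (3). We may also assume that $h_k$ converges weakly in $L^2$ of the parameter to some $h_\infty$, and that $h_k^2\sigma_k$ converges weakly to a probability measure. Let $\Sigma\subset\Gamma$ be the support of that measure.

Every line regular for the limit curves lies in arbitrarily small rational squares with $\zeta=1$ near the line. Each sufficiently small such square is a $\kappa_0$-window for all large $k$, with $\kappa_0$ depending on the square. On it, the functions (5) formed from $h_k$ satisfy
$$\|H\|_{n_k}\to0 . \tag{9}$$

We claim that $h_\infty=0$. Put $\mu=h_\infty\sigma$, and consider the image of $\psi'dp\otimes\mu$ under $(p,x)\mapsto(p,x_1+px_2)$. Testing (9) against smooth functions shows that this measure vanishes on the open set of regular lines. It is absolutely continuous, since the Jacobian $T$ is nonzero almost everywhere. The other lines form a null set by Sard's theorem, so the measure is zero. Thus $\hat\mu$ vanishes on both cones, proving the claim.

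Now let $x=x_a\in\Sigma$ lie on a regular line containing no point of $\Sigma$ resonant with $x$. Choose the square small, and consider each other crossing $x_b$.

If $x_b\notin\Sigma$, we can arrange that $x_b(W)$ misses $\Sigma$. Then $\|H_b\|_{n_k}\to0$.

If $x_b\in\Sigma$, the pair is not resonant. Expression (6) depends only on points and tangents, so Lemma 3.2 applies uniformly for large $k$. The integral in that lemma is (8) at $\xi=0$. It tends to zero, because the amplitudes are bounded in $C^1$ and $h_k\rightharpoonup0$.

In both cases $\langle H_a,H_b\rangle_{n_k}\to0$, since $\|H_a\|_{n_k}$ is bounded. Together with (9), this gives $\|H_a\|_{n_k}\to0$. On the other hand, there is a neighborhood $O$ of $x$ such that, for a fixed positive proportion of the measured slopes, $\zeta=1$ on all lines through $O$. Consequently
$$\liminf_k\|H_a\|_{n_k}^2\ge c\liminf_k\int_Oh_k^2\,d\sigma_k>0 .$$
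So no such $x$ and line exist, and $\Sigma$ has the property excluded by Lemma 3.3. □

## 4 Inversion of Noisy Radon Data

### 4.1 Comparison of Two Images

Let $f,\tilde f\in\mathcal F(r)$ and $v=f-\tilde f$. Objects belonging to $\tilde f$ carry a tilde. By Sobolev embedding, $v$ is uniformly bounded. The following form of the classical sampling principle controls its low frequencies.

**Lemma 4.1.** *Let $\Theta=\Theta_n(m)$ for any view density $m$. There is $c_0\in(0,1]$ such that, for each integer $1\le N\le c_0n$, there is a set $\mathcal U_N$ of $O(N^6)$ functions with $[U,U]\lesssim N^3$ and*
$$\|\Phi_N*v\|_\infty\le\max_{U\in\mathcal U_N}|[Rv,U]|+CN^{-2}$$
*for all $f,\tilde f\in\mathcal F(r)$.*

**Proof.** For $v\in L^2(Q)$ and $0\le\rho\le2N$, expand the exponential defining $\hat v(\rho e_\theta)$ to order $30N$. This gives a trigonometric polynomial $P(\theta)$ of that degree, with error at most $e^{-N}\|v\|_2$. The points $\theta_i$ of $\Theta\cup(\Theta+\pi)$ have gaps at most $d=C/n$, so
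$$\|P\|_2\le\Big(d\sum_i|P(\theta_i)|^2\Big)^{1/2}+d\|P'\|_2 .$$
Since $\|P'\|_2\le30N\|P\|_2$, the last term can be absorbed if $c_0$ is small. Integration against $\rho\,d\rho$, the Fourier slice theorem and Cauchy–Schwarz give
$$|\Phi_N*v(x)|^2\lesssim N^3[Rv,Rv]+N^4e^{-2N}\|v\|_2^2 .$$
By the Hahn–Banach and Riesz theorems there is $U_x$, with $[U_x,U_x]\lesssim N^3$, such that
$$|\Phi_N*v(x)-[Rv,U_x]|\lesssim N^2e^{-N}\|v\|_2 .$$
Take $x\in N^{-3}\mathbb Z^2\cap[-1,2]^2$. This grid suffices: for bounded $v$, the function $\Phi_N*v$ has Lipschitz constant $O(N)$ and is $O(N^{-2})$ outside $[-1,2]^2$. □

Let $S$ denote convolution with $\phi_N$ in $t$. The next result, proved in the Appendix, reduces the remaining error to a density on the edge.

**Theorem 4.2.** *Fix $r,\kappa>0$, and let $N$ be sufficiently large.*

*(1) If $\|\Phi_N*v\|_\infty\le N^{-1}$, then $\|v\|_2^2\lesssim N^{-2}$.*

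*Suppose further that $m$ is admissible, $N\le n$, and*
$$\|\Phi_N*v\|_\infty\le N^{-3/2}. \tag{10}$$
*Then there is $h\in C^1(\Gamma)$ with the following properties, where $H$ is given by (5).*

*(2) $\|h'\|_2\lesssim N^{-1}$ and $\|v\|_2^2\lesssim N^{-5/2}+\|h\|_2$.*

*(3) On every $\kappa$-window, $\|(I-S)(\zeta Xv)-H\|_n\lesssim N^{-5/2}$.*

*(4) For each square $W$ there is a set $\mathcal H_W$ of at most $\exp(CN^{5/4})$ functions, independent of $f,\tilde f$, such that $\min_{G\in\mathcal H_W}\|H-G\|_n\lesssim N^{-5/2}$ whenever $W$ is a $\kappa$-window.*

### 4.2 Estimation Rate

**Theorem 4.3.** *Let $m$ be a view density and $r>0$. There is $C=C(m,r)$ such that, for $n\ge1$ and $0<\epsilon\le\frac12$,*
$$\mathcal M(\epsilon,\Theta_n(m),\mathcal F(r))\le C\big((\epsilon^2\log\epsilon^{-1})^{2/5}+n^{-2}\big). \tag{11}$$
*If $m=m_{\rm sh}$, or if $m$ is $C^3$ and not elliptic, then*
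$$\mathcal M(\epsilon,\Theta_n(m),\mathcal F(r))\le C\big(\epsilon^{4/5}+n^{-5/2}\big). \tag{12}$$

**Proof.** We begin with (12). Take $\kappa$ from Theorem 3.4, and put $N=\lfloor\min(c_0n,\epsilon^{-8/25})\rfloor$. We may assume that $N$ is large, since otherwise the zero estimator suffices. Let $\mathcal V$ consist of the functions
$$V=\zeta\,(I-S)G/\|G\|_n,\qquad G\in\mathcal H_W,\quad\|G\|_n\ne0,$$
where $W$ runs over the finitely many possible squares of both cones. Then $\|V\|_n\le1$ and $\log\#\mathcal V\lesssim N^{5/4}$.

Fix an $L^2$-dense sequence in $\mathcal F(r)$. Define $\tilde f$ to be its first member $g$ satisfying
$$|[Y-Rg,U]|<\tfrac14N^{-3/2}\quad(U\in\mathcal U_N),\qquad|\langle Y-Xg,V\rangle_n|<KN^{-5/2}\quad(V\in\mathcal V), \tag{13}$$
and put $\tilde f=0$ if there is none. Since $\epsilon\le N^{-25/8}$, the probability that $g=f$ violates (13) is at most
$$CN^6e^{-cN^{1/4}}+2\exp\big((C-K^2/2)N^{5/4}\big).$$
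For a large constant $K$ this is $O(N^{-5/2})$. The loss is bounded, so we may assume that $f$ satisfies (13). By continuity some member of the sequence does too. Lemma 4.1 then gives (10), and
$$|\langle Xv,V\rangle_n|\le2KN^{-5/2},\qquad V\in\mathcal V.$$

By Theorem 4.2(2), it remains to prove $\|h\|_2\lesssim N^{-5/2}$. If $\|h'\|_2>n^{3/2}\|h\|_2$, this follows from $\|h'\|_2\lesssim N^{-1}$ and $N\le n$. Otherwise, unless $h=0$, Theorem 3.4 supplies a window with $\kappa\|h\|_2\le\|H\|_n$. Choose $G$ as in Theorem 4.2(4). If $\|G\|_n=0$ we are done. If not, part (3) gives
$$\|G\|_n\le\Big\langle(I-S)(\zeta Xv),\frac G{\|G\|_n}\Big\rangle_n+CN^{-5/2}=\langle Xv,V\rangle_n+CN^{-5/2}\lesssim N^{-5/2}.$$
Hence $\|H\|_n\lesssim N^{-5/2}$, which proves (12).

For (11), take $N=\lfloor c\min(n,(\epsilon^2\log\epsilon^{-1})^{-1/5})\rfloor$. Keep only the tests $\mathcal U_N$ in (13), with threshold $1/(4N)$. For small $c$, the failure probability is at most $CN^6\exp(-c'\epsilon^{-2}N^{-5})\lesssim N^{-2}$. Now apply Theorem 4.2(1). □

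The constant in (12) comes from a compactness argument and is not explicit. The following lower bounds are proved in Section 5.

**Theorem 4.4.** *There are absolute constants $r_0,c>0$ such that, for $r\le r_0$, $0<\epsilon\le\frac12$ and every set $\Theta$ of $n$ views:*

*(1) $\mathcal M(\epsilon,\Theta,\mathcal E(r))\ge c\,(\epsilon^2/\log\epsilon^{-1})^{2/5}$;*

*(2) $\mathcal M(\epsilon,\Theta,\mathcal F(r))\ge c\,n^{-5/2}$.*

*(3) If $m$ is elliptic, there are $r_m,c_m>0$ such that $\mathcal M(\epsilon,\Theta_n(m),\mathcal E(r))\ge c_mn^{-2}$ for $r\le r_m$.*

Theorems 4.3 and 4.4 prove (2). For small $r$ they also classify the $C^3$ view densities: the term due to the finite number of views has order $n^{-2}$ if $m$ is elliptic, and $n^{-5/2}$ otherwise.

Both (12) and Theorem 4.4(3) apply to $\mathcal E(r)$. Thus the shearlet directions also beat equal angles by a power of $n$ when the background is $C^2$. We do not determine their exact exponent on that smaller class.

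## 5 Examples of Indistinguishable Images

All sets below lie in the disc of radius $1/4$ about the center of $Q$. We take this center as the origin and fix $f_1$ equal to a constant $a_0\in(0,1)$ on the disc. If two images have identical views, the minimax error is at least a quarter of their squared distance.

**Proof of Theorem 4.4(3).** An elliptic density can be written as $m(\theta)=\det M/(\pi|Me_\theta|^2)$, with $\det M>0$. The derivative of $\arg(Me_\theta)$ is then $\pi m(\theta)$. So the vectors $Me_\theta$, $\theta\in\Theta_n(m)$, have arguments $\alpha_0+\pi i/n$. In polar coordinates, let
$$D_\pm=\{\rho\le\rho_*(1\pm cn^{-2}\sin n(\alpha-\alpha_0))\}.$$
Reflection in the line $\mathbb RMe_\theta$ exchanges $D_+$ and $D_-$ and preserves $z\cdot Me_\theta$. Hence the sets $M^{\mathsf T}D_\pm$ have identical views. For small $\rho_*,c,r_m$ they belong to $\mathcal B(r_m)$, uniformly in $n$. Their symmetric difference has area of order $n^{-2}$. □

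**Proof of Theorem 4.4(2).** We hide a displacement of a flat edge in the background. Let $P(\xi)=\prod_{\theta\in\Theta}e_\theta^\perp\cdot\xi$, and let $Z$ be the multiple of $P(\xi)^2/|\xi|^{2n}$ with maximum one. Rotate coordinates so that this maximum is attained on the $\xi_2$-axis. As a function of the angle $\alpha$ from that axis, $Z$ is a trigonometric polynomial of degree $2n$. Bernstein's inequality gives
$$0\le1-Z\le2n^2\alpha^2 . \tag{14}$$
In particular, each line $\mathbb Re_\theta$ makes an angle at least $1/(2n)$ with the axis.

Let $s(t)=(\sin t/t)^{22}$ and $z(\xi)=s(c|\xi|/n)$, where $c$ is a small constant. Define
$$\chi=\sum_{i=0}^{2n}\binom{4n}iz^i(1-z)^{4n-i},\qquad M_0=\chi\cdot\big(1-(1-Z)^2\big),\qquad M_1=\prod_{\theta\in\Theta}\big(1-s(c\,e_\theta^\perp\cdot\xi/n)\big).$$
The function $\chi$ is divisible by $(1-z)^{2n}$, and hence by $|\xi|^{4n}$. Thus $M_0$ and $M_1$ are even entire functions of exponential type $O(c)$. On $\mathbb R^2$ they take values in $[0,1]$, and they vanish on every line $\mathbb Re_\theta$. Markov's inequality for the binomial distribution gives $1-\chi\le2z$.

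The function $K=(1-M_0)(1-M_1)$ therefore equals one on the measured lines. With $\langle\xi_1\rangle=1+|\xi_1|$, (14) gives
$$0\le K\lesssim\min\big(1,(n\langle\xi_1\rangle/|\xi|)^4\big). \tag{15}$$

Take a smooth convex body $B\subset\{x_2\le0\}$ of fixed shape with a flat side through the origin. Let $b\ge0$ be a fixed smooth bump supported inside that side. Put $\eta=c'n^{-5/2}$, let $u$ be the indicator of $\{0<x_2\le\eta b(x_1)\}$, and define $\hat v_0=K\hat u$. The functions $u$ and $v_0$ have identical views. By the Paley–Wiener theorem, $v_0$ is supported in $Q$ when $c$ is small.

To bound $v_0$, write
$$\hat u(\xi)=\eta\int_0^1\!\!\int b(x)e^{-i(\xi_1x+\xi_2\eta yb(x))}\,dx\,dy .$$
Let $\Xi$ be the set where $|\xi|\ge1/\eta$ and the angle to the $\xi_2$-axis is at most $1/(4n)$. Outside $\Xi$, either $\eta|\xi_2|\le1$ or $\eta|\xi_2|\le Cn\eta|\xi_1|$. For small $c'$, repeated integration by parts gives $|\hat u|\lesssim\eta\langle\xi_1\rangle^{-10}$ in both cases. By (15),
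$$\int_{\Xi^c}(1+|\xi|)^4|\hat v_0|^2\lesssim\eta^2\int\langle\xi_1\rangle^{-20}(n\langle\xi_1\rangle)^5d\xi_1\lesssim\eta^2n^5 .$$
On $\Xi$ we have $|e_\theta^\perp\cdot\xi|\gtrsim|\xi|/n$ and $n\le|\xi|^{2/5}$. Hence
$$K\le1-M_1\lesssim n(n^2/|\xi|)^{22}\le|\xi|^{-4}.$$
Since $|\hat u|\lesssim\eta$, this region contributes $O(\eta^2)$.

For small $c'$ we conclude that $\|v_0\|_{H^2}\le1$ and $\|v_0\|_\infty\le\frac12$. The images $a_0(\chi_B+u)$ and $a_0(\chi_B+v_0)$ belong to $\mathcal F(r_0)$ and have identical views. Their squared distance is at least $\frac14a_0^2\eta\int b$. □

**Proof of Theorem 4.4(1).** Attach $k$ disjoint smooth radial bumps $E_i$ to the disc of radius $1/5$, at equally spaced angles $\alpha_i$. Give them width of order $1/k$ and height $c/k^2$. Every choice of a subset of the bumps produces a set in $\mathcal B(r_0)$. Each bump lies in a tangential rectangle with sides $C/k$ and $C/k^2$, so
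$$\|R_\theta\chi_{E_i}\|_2^2\le|E_i|\,\|R_\theta\chi_{E_i}\|_\infty\lesssim\frac{k^{-5}}{\max(k^{-1},|\sin(\theta-\alpha_i)|)} .$$
For every $\theta$, the average over $i$ is $O(k^{-5}\log k)$. Take $k=\lceil C(\epsilon^{-2}\log\epsilon^{-1})^{1/5}\rceil$ with $C$ large. At least half of the bumps then satisfy $[R\chi_{E_i},R\chi_{E_i}]\le\epsilon^2$.

We use Assouad's lemma [14] in the following form: a hypercube generated by disjointly supported functions $g_i$ with $[Rg_i,Rg_i]\le\epsilon^2$ has minimax error at least $c\sum\|g_i\|_2^2$. Here it gives $ck^{-2}$. □

## 6 Appendix. Proofs from Section 4

Throughout, $N$ is large and $\|\Phi_N*v\|_\infty\le N^{-1}$. If $\Psi$ is a Schwartz function with spectrum in $|\xi|\le N$, then
$$|\langle v,\Psi\rangle|\le\|\Phi_N*v\|_\infty\|\Psi\|_1 . \tag{16}$$
Write $v=v_0+u$, where $v_0=f_0-\tilde f_0$ and $u=f_1\chi_B-\tilde f_1\chi_{\tilde B}$. Let $J=f_1\nu$ and $\tilde J=\tilde f_1\tilde\nu$ be the jump vectors. For $x\in\Gamma$ put $\delta(x)=\operatorname{dist}(x,\tilde\Gamma)$.

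**Lemma 6.1.** *For all $x\in\Gamma$ and $\tilde x\in\tilde\Gamma$,*
$$|f_1(x)|\min(1,N\delta(x))\lesssim N^{-1},\qquad|J(x)-\tilde J(\tilde x)|\lesssim N^{-1}+|x-\tilde x| . \tag{17}$$
*The same holds with the images exchanged.*

**Proof.** As a distribution, $\nabla v$ is the sum of $\nabla v_0$, a bounded function, and $\tilde J\tilde\sigma-J\sigma$. Let $g$ range over a bounded set of Schwartz functions with spectrum in $\frac12\le|\xi|\le1$, and put $g_N(z)=g(N(z-x))$.

The pairing of $g_N$ with $\nabla v$ is $O(N^{-2})$ by (16). The same bound holds for the bounded function. For $\nabla v_0$ the pairing is $O(N^{-1}\|v_0\|_{H^2}\|g_N\|_2)=O(N^{-2})$. Hence
$$N\int_\Gamma Jg_N\,d\sigma-N\int_{\tilde\Gamma}\tilde Jg_N\,d\tilde\sigma=O(N^{-1}). \tag{18}$$
Expanding $\Gamma$ to second order at $x$ and using the decay of $g$, we find
$$N\int_\Gamma Jg_N\,d\sigma=J(x)\int_{\mathbb R}g(s\tau(x))\,ds+O(N^{-1}). \tag{19}$$

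Fix a radial $g^0$ with spectrum in the annulus and integral one over lines through the origin. First let $\tilde x=x+\delta(x)e$ be a nearest point of $\tilde\Gamma$, where $e=\pm\tilde\nu(\tilde x)$. Put $d=N\delta(x)$ and choose
$$g(z)=g^0(z)\,\frac{d-e\cdot z}{1+d}.$$
For $z\in\tilde\Gamma$ we have $|z-\tilde x|\le2|z-x|$, so (3) gives $|d-Ne\cdot(z-x)|\lesssim N|z-x|^2$. The second term of (18) is therefore $O(N^{-1})$. The line integral in (19) equals $d/(1+d)$. This proves the first inequality.

If $d\le c_1$, with $c_1$ small, take $g=g^0$ and expand $\tilde\Gamma$ at $\tilde x$ as well. We get
$$J(x)=(1+O(d))\tilde J(\tilde x)+O(N^{-1}).$$
Since $d|J(x)|\lesssim N^{-1}$, it follows that $|J(x)-\tilde J(\tilde x)|\lesssim N^{-1}$.

Now take an arbitrary pair $x,\tilde x$. If either point is within $c_1/N$ of the other curve, the second inequality follows because $J$ and $\tilde J$ are Lipschitz. Otherwise both jump vectors are $O(N^{-1})$. □

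**Lemma 6.2.**
$$\|v\|_2^2\lesssim\|\Phi_N*v\|_\infty^2+N^{-3}+\int_\Gamma f_1^2\min(\delta,N^{-1})\,d\sigma .$$

**Proof.** The function $v$ is supported in $Q$, and $\|v_0-\Phi_N*v_0\|_2\lesssim N^{-2}$. By Plancherel's theorem,
$$\|u-\Phi_N*u\|_2\lesssim\sup_{|z|\le1/N}\|u(\cdot+z)-2u+u(\cdot-z)\|_2 .$$
The second difference is $O(N^{-2})$ outside the $1/N$-neighborhood of $\Gamma\cup\tilde\Gamma$. Cover that neighborhood by $O(N)$ discs of radius $2/N$ with $1/N$-separated centers. It suffices to bound the sum of $\inf_c\int_D|u-c|^2$ over the concentric discs $D$ of radius $3/N$.

Fix a large constant $K_1$. If all jump vectors in $D$ have length at most $K_1/N$, the oscillation of $u$ on $D$ is $O(N^{-1})$. Such a disc contributes $O(N^{-4})$.

Otherwise, (17) gives a point $x\in\Gamma$ within $4/N$ of the center with $|f_1(x)|\ge K_1/(2N)$. In the disc $D^*$ of radius $20/N$ about $x$, the function $|f_1|$ is comparable to $|f_1(x)|$, and $\delta\le1/N$ on $\Gamma\cap D^*$. At the nearest point $\tilde x$, (17) gives
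$$\tilde\nu(\tilde x)=\pm\nu(x)+O(1/K_1),\qquad\tilde f_1(\tilde x)=\pm f_1(x)+O(1/N),$$
with the same sign. So both curves are graphs of small slope over the tangent at $x$, and their vertical distance is comparable to $\delta$.

For either sign, $u$ is within $O(1/N)$ of a single constant on the part of $D$ not between the graphs. Between the graphs it differs from that constant by $O(|f_1(x)|)$. The disc contributes
$$O\Big(N^{-4}+\int_{\Gamma\cap D^*}f_1^2\min(\delta,N^{-1})\,d\sigma\Big).$$
The discs $D^*$ have bounded overlap, so summation finishes the proof. □

**Proof of Theorem 4.2(1).** By (17), the integrand in Lemma 6.2 is $O(N^{-2})$. □

From now on we assume (10).

**Proof of Theorem 4.2(2).** Call $x\in\Gamma$ *strong* if $|f_1(x)|\ge\frac14N^{-1/2}$. At a strong point, with nearest point $\tilde x\in\tilde\Gamma$, (17) gives
$$|f_1|\delta\lesssim N^{-2},\qquad\delta\lesssim N^{-3/2},\qquad|f_1|\min_\pm|\nu(x)\pm\tilde\nu(\tilde x)|\lesssim N^{-1}. \tag{20}$$
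Let $\beta_0$ be smooth and even, with values in $[0,1]$, equal to zero on $[-1,1]$ and to one outside $[-2,2]$. Put $\beta(A)=A\beta_0(\sqrt NA)$. Then
$$|\beta'|\lesssim1,\qquad|\beta''|\lesssim N^{1/2},\qquad|A-\beta(A)|\le2N^{-1/2}.$$
Define
$$h(x)=\beta(f_1(x))\,\nu(x)\cdot(x-\tilde x)$$
at strong points, and $h=0$ elsewhere.

If $\tilde d$ is the signed distance to $\tilde\Gamma$, then $x-\tilde x=\tilde d\,\nabla\tilde d$. Thus $h\in C^1$, and at strong points
$$|h'|\lesssim\delta+|f_1||\tau(x)\cdot\tilde\nu(\tilde x)|\lesssim N^{-1}.$$
Where $|f_1|\ge2N^{-1/2}$, (20) gives $f_1^2\delta\le2|h|$. Elsewhere, (17) gives $f_1^2\min(\delta,N^{-1})\lesssim N^{-5/2}$. Apply Lemma 6.2. □

**Proof of Theorem 4.2(3).** Fix a window with center $(p_0,t_0)$ and half-side $\ell$. We work in $|t-t_0|\le3\ell/4$, and dots denote $t$-derivatives. As $y$ increases through $y_a$, the image $f$ drops by $A_a=(-1)^af_1(x_a)$.

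Suppose that $x_a$ is strong. Its nearest point on $\tilde\Gamma$ lies on a parallel line of the window at distance at most $\delta(x_a)$. Hence $\tilde\Gamma$ has a unique crossing $\tilde x_{\tilde a}$ of $L_{p,t}$ within $O(\delta(x_a))$ of $x_a$. The map $a\mapsto\tilde a$ is injective and locally constant in $(p,t)$. Put $D_a=y_a-\tilde y_{\tilde a}$. By (4), (17), (20) and transversality,
$$|D_a|\lesssim N^{-3/2},\quad|A_aD_a|\lesssim N^{-2},\quad|\dot D_a|\lesssim N^{-1/2},\quad|A_a-\tilde A_{\tilde a}|\lesssim N^{-1}. \tag{21}$$
For the last inequality, note that $A_a=|J|\operatorname{sgn}(J\cdot(-p,1))$ and $|J\cdot(-p,1)|\gtrsim N^{-1/2}$. Exchanging the images shows that every crossing of $\tilde\Gamma$ with $|\tilde A_b|\ge N^{-1/2}$ is paired in this way.

Let $G_a=\zeta\beta(A_a)D_a$, extended by zero where $x_a$ is not strong. This is a $C^2$ function. We have $x_a-\tilde x_{\tilde a}=D_a\,(-p,1)$. If $\tilde x$ is the nearest point to $x_a$, then (3) and (20) give $\nu(x_a)\cdot(\tilde x_{\tilde a}-\tilde x)=O(N^{-1/2}|D_a|)$. Since $\nu(x_a)\cdot(-p,1)=(-1)^a|T(x_a)|$, it follows that
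$$|G_a-H_a|\lesssim N^{-5/2}. \tag{22}$$
It is therefore enough to prove, with $E=\zeta Xv-\sum_aG_a$, that
$$\|(I-S)E\|_n\lesssim N^{-5/2},\qquad\|SG_a\|_n\lesssim N^{-5/2}. \tag{23}$$

*(I) High frequencies.* Put $w=\partial_1^2v_0+\chi_B\partial_1^2f_1-\chi_{\tilde B}\partial_1^2\tilde f_1$, which is bounded in $L^2(Q)$. Differentiating the line integrals and their endpoints twice gives
$$\partial_t^2X_pv=X_pw+\sum_aA_a\ddot y_a-\sum_b\tilde A_b\ddot{\tilde y}_b+E_0 .$$
Here $E_0$ consists of the terms $((-1)^a\partial_1f_1(x_a)+\dot A_a)\dot y_a$ and their counterparts for $\tilde f$. It is bounded in $C^1$.

By the pairing and (21), the difference of the two sums is
$$\sum_{a\ \rm strong}A_a\ddot D_a+O(N^{-1/2})=\partial_t^2\sum_a\beta(A_a)D_a+O(N^{-1/2}).$$
In particular, $X_pv-\sum\beta(A_a)D_a$ is bounded in $H^2$ near the support of $\zeta$. Thus, uniformly in $p$,
$$\ddot E=\zeta X_pw+E_1+E_2,\qquad\|E_1\|_2\lesssim N^{-1/2},\quad\|E_2\|_{H^1}\lesssim1 .$$
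The symbol of $I-S$ vanishes for $|\omega|\le N/8$, and the commutator of $S$ with $\zeta$ has norm $O(1/N)$. Therefore
$$\|(I-S)E\|_n\lesssim N^{-2}\big(\|(I-S)Xw\|_n+N^{-1/2}\big).$$

We have $\widehat{X_pw}(\omega)=\hat w(\omega,p\omega)$. The Plancherel–Pólya inequality states that $\sum|F(z_i)|^2\le C(1+d^{-1})\|F\|_2^2$ if $F$ has spectrum in $[-1,1]$ and the points $z_i$ are $d$-separated. Apply it to $\hat w(\omega,\cdot)$ at the points $p\omega$, $p\in P_n$, with $d=c|\omega|/n$. We obtain
$$\|(I-S)Xw\|_n^2\lesssim\int_{|\omega|\ge N/8}\Big(\frac1n+\frac1{|\omega|}\Big)\|\hat w(\omega,\cdot)\|_2^2\,d\omega\lesssim N^{-1}.$$
This proves the first bound in (23).

*(II) Low frequencies.* Fix $p$ and $a$. By the decay of $\phi$, the region $|t-t_0|>\ell/2$ contributes $O(N^{-10})$ to $\|SG_a\|_2$. The same is true of the remaining $t$ with $|A_a(t)|<\frac12N^{-1/2}$, because $G_a$ vanishes within $cN^{-1/2}$ of them.

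For any other $t$, the crossing is strong on $I_t=\{t':|t'-t|\le cN^{-1/2}\}$. The factor $\zeta\beta_0(\sqrt NA_a)$ has Lipschitz constant $O(N^{1/2})$. Freezing it at $t$ and using (21), we get
$$|SG_a(t)|\le\Big|\int_{I_t}\phi_N(t-t')A_a(t')D_a(t')\,dt'\Big|+CN^{-5/2}. \tag{24}$$

We express this integral through the low frequencies of $v$. Let $\Omega(y)=\frac12y^2\Omega_0(y)$, where $\Omega_0$ is an even real band-limited Schwartz function with $\Omega_0(0)=1$. Let $y_*(t')=y_a(t)+\dot y_a(t)(t'-t)$. In the coordinates $(t',y)=(x_1+px_2,x_2)$, define
$$\Psi=\phi_N(t-t')\,\Omega''\big(N(y-y_*(t'))\big).$$
If the bandwidth of $\Omega_0$ is small, depending on $\kappa$, then $\Psi$ has spectrum in $|\xi|\le N$. Since $\|\Psi\|_1\lesssim N^{-1}$, (10) and (16) give $|\langle v,\Psi\rangle|\lesssim N^{-5/2}$.

The lines with $t'\notin I_t$ contribute $O(N^{-10})$ to this pairing. On almost every other line, integrate by parts twice in $y$. The regular part of $\partial_y^2v$ contributes $O(N^{-5/2}V(t'))$, where $V(t')$ is its $L^2(dy)$ norm and $\|V\|_2\lesssim1$. All crossings except $a$ and $\tilde a$ are negligible, by separation.

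With $z=y_a-y_*$ and $\tilde z=\tilde y_{\tilde a}-y_*$, these two crossings contribute
$$A_aN^{-1}\Omega'(Nz)-\tilde A_{\tilde a}N^{-1}\Omega'(N\tilde z)+O(z^2+\tilde z^2).$$
The last term comes from the jumps of $\partial_yv$. We have
$$N^{-1}\Omega'(Nz)=z+O(N^2|z|^3),\qquad|z|+|\tilde z|\lesssim N^{-3/2}(1+N|t-t'|)^2 .$$
Together with (21), this yields
$$\int v\,\Omega''(N(y-y_*))\,dy=A_aD_a+O\Big(N^{-5/2}\big[(1+N|t-t'|)^6+V(t')\big]\Big).$$
Integrating against $\phi_N(t-t')$ and using (24), we conclude that
$$|SG_a(t)|\lesssim N^{-5/2}\big(1+(|\phi_N|*V)(t)\big).$$
Young's inequality gives the second bound in (23). □

**Proof of Theorem 4.2(4).** Consider all pairs satisfying (10) for which $W$ is a $\kappa$-window. Sort them by the numbers of edge components. Parametrize the edges at constant speed by maps $\gamma,\tilde\gamma$ on fixed unions of circles. The functions $\gamma$, $\tilde\gamma$ and $f_1\circ\gamma$ are bounded in $C^2$.

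A bounded set of $C^2$ functions on a circle can be divided into $\exp(C\eta^{-1/2})$ classes of uniform diameter $\eta$ [10]. Apply this to the triples with $\eta=N^{-5/2}$.

For two pairs in the same class, transversality and separation show that the crossings correspond in order on $\operatorname{supp}\zeta$. The values of $y_a$, $\tilde y_b$ and $A_a$ differ by $O(\eta)$. If $\beta(A_a)\ne0$ for either pair, the crossing is strong for both and has the same partner $\tilde a$. Since $\beta$ is uniformly Lipschitz, the two functions $G_a$ differ by $O(\eta)$. By (22), so do the two functions $H$. Let $\mathcal H_W$ contain one $H$ from each class. □

## References

[1] G. S. Alberti, A. Felisi, M. Santacesaria, S. I. Trapasso, Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform, arXiv:2302.03577.

[2] E. J. Candès, D. L. Donoho, Recovering edges in ill-posed inverse problems: optimality of curvelet frames, Ann. Statist. 30 (2002), 784–842.

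[3] F. Colonna, G. Easley, K. Guo, D. Labate, Radon transform inversion using the shearlet representation, Appl. Comput. Harmon. Anal. 29 (2010), 232–250.

[4] P. Dulio, M. Longinetti, C. Peri, A. Venturi, Sharp affine stability estimates for Hammer's problem, Adv. Appl. Math. 41 (2008), 27–51.

[5] P. Edholm, G. T. Herman, Linograms in image reconstruction from projections, IEEE Trans. Med. Imaging 6 (1987), 301–307.

[6] R. J. Gardner, P. Gritzmann, Discrete tomography: determination of finite sets by X-rays, Trans. Amer. Math. Soc. 349 (1997), 2271–2295.

[7] R. J. Gardner, P. McMullen, On Hammer's X-ray problem, J. London Math. Soc. (2) 21 (1980), 171–175.

[8] L. Hörmander, Oscillatory integrals and multipliers on $FL^p$, Ark. Mat. 11 (1973), 1–11.

[9] P. Jaming, K. Kellay, A dynamical system approach to Heisenberg uniqueness pairs, J. Anal. Math. 134 (2018), 273–301.

[10] A. N. Kolmogorov, V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, Uspekhi Mat. Nauk 14 (1959), no. 2, 3–86.

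[11] J. Miao, F. Förster, O. Levi, Equally sloped tomography with oversampling reconstruction, Phys. Rev. B 72 (2005), 052103.

[12] F. Natterer, The Mathematics of Computerized Tomography, Teubner and Wiley, 1986.

[13] P. Stefanov, The Radon transform with finitely many angles, arXiv:2208.05936.

[14] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[15] J. A. Wood, A simple criterion for local hypersurfaces to be algebraic, Duke Math. J. 51 (1984), 235–237.
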